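# A Pigeonhole Proof of the $1/\epsilon$ Lower Bound for Convex Optimization with Stochastic Oracles

Claude

*Autonomous unpublished manuscript*

This note gives a short proof that, with a sampling oracle, no optimization method can reduce the expected gap faster than $1/t$ on every member of a regular family of strongly convex quadratics. This is the main result of Yu and Zhang (n.d., Theorems 1 and 2).

Section 1 fixes the model, and Section 2 recalls the two theorems and the known routes to them. The proof is in Section 3. Two objectives whose minimizers are $h$ apart cannot both be solved well at step $t\approx 1/h^2$. So the parameters at which a method is fast from a given step onward are spaced apart, and there are only finitely many of them. This argument has three advantages over the original:

- It uses only the Cauchy–Schwarz inequality, Bernoulli's inequality and the pigeonhole principle. The Cramér–Rao inequality and the analysis of the bias disappear.
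- It proves both theorems at once, and needs none of the three assumptions that Yu and Zhang place on the method.
- It gives more. A faster rate fails at all but countably many parameters, and not just at one.

## 1. The Optimization Model

We work in the oracle model of Nemirovski and Yudin (1983), with the problem chosen by Yu and Zhang.

**Objective.** For $\theta\in[0,1]$, let $Q_\theta$ be a distribution on $\mathbb R$ with mean $\theta$, finite variance, and density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. The objective is
$$f_\theta(w)=\tfrac12\,\mathbb E_\theta[(X-w)^2]=f_\theta^*+\tfrac12(w-\theta)^2 .$$

**Oracle.** The $t$-th query returns a fresh independent sample $X_t\sim Q_\theta$, and with it the whole function $w\mapsto\frac12(X_t-w)^2$.

**Method.** A method is any sequence of measurable maps $w_t=w_t(X_1,\dots,X_{t-1})$. Its expected gap is
$$\epsilon_t(\theta):=\mathbb E_\theta[f_\theta(w_t)]-f_\theta^*=\tfrac12\,\mathbb E_\theta[(w_t-\theta)^2]\in[0,\infty].$$

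### 1.1 Regularity of the family

Yu and Zhang work with the Fisher information
$$C(\theta):=\mathbb E_\theta\big[(\partial_\theta\log p_\theta(X))^2\big]=4\int(\partial_\theta\sqrt{p_\theta})^2\,d\mu .$$
They take it to be finite, and leave implicit the regularity of the family that the Cramér–Rao inequality requires. We make the regularity explicit through the Hellinger distance $H$, defined by
$$H^2(\theta,\eta):=\int(\sqrt{p_\theta}-\sqrt{p_\eta})^2\,d\mu=2-2\int\sqrt{p_\theta p_\eta}\,d\mu .$$
Call $\theta$ *regular* if there is a $K<\infty$ such that
$$H^2(\theta,\eta)\le K(\theta-\eta)^2\qquad\text{for all }\eta\in[0,1].\tag{1}$$
Since $H^2\le2$, it is enough to check (1) for $\eta$ near $\theta$.

In the standard definition of Fisher information, $\partial_\theta\sqrt{p_\theta}$ is a derivative in $L^2(\mu)$ (see Gassiat and Stoltz, 2024, Definition 1). Then $H^2(\theta,\eta)/(\theta-\eta)^2\to C(\theta)/4$ as $\eta\to\theta$, so *every $\theta$ with finite Fisher information is regular*. Section 3.1 treats the other conventions.

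## 2. Existing Proofs of the Lower Bound

Agarwal et al. (2009) proved minimax bounds, in which the hard objective may change with $t$. Yu and Zhang asked for a hard objective that stays fixed. Writing $b_t(\theta)=\mathbb E_\theta[w_{t+1}]-\theta$ for the bias, they use three assumptions:

- (A1) $b_t(\theta)\to0$ for every $\theta$.
- (A2) Each $b_t$ is differentiable.
- (A3) One integrable function dominates all the $|b_t'|$.

Their results concern the assertion
$$\epsilon_{t+1}(\theta)\le \frac{c_\theta}{g_\theta(t)}\ \text{ for all }t,\qquad\text{where } c_\theta>0\text{ and } g_\theta(t)/t\to\infty .\tag{2}$$

**Theorem A** (their Theorem 1). *Under (A1), (A2) and local boundedness of $C$, (2) cannot hold for all $\theta$ with $c_\theta$ and $g_\theta$ independent of $\theta$.*

**Theorem B** (their Theorem 2). *Under (A1), (A2) and (A3), (2) cannot hold for all $\theta$.*

Their proof splits the gap into bias and variance, and applies the Cramér–Rao inequality to obtain
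$$2\epsilon_{t+1}(\theta)\ge b_t(\theta)^2+\frac{(1+b_t'(\theta))^2}{t\,C(\theta)} .\tag{3}$$
A fast rate then forces $b_t\to0$ and $b_t'\to-1$. The mean value theorem rules this out for Theorem A, and dominated convergence does so for Theorem B.

### 2.1 Other routes, and what we borrow

The statistics literature offers three further approaches.

- The van Trees inequality (Gill and Levit, 1995; Gassiat and Stoltz, 2024) needs a smooth prior and an integration by parts. It bounds an average of $\epsilon_t$ over $\theta$, so it gives Theorem A. Theorem B needs a further step, because $t\epsilon_t(\theta)\to0$ at each $\theta$ does not control the average.
- Le Cam (1953) and Bahadur (1964) show that points of superefficiency form a null set. This route uses the asymptotics of likelihood ratios and a measure-theoretic argument in $\theta$.
- Vovk (2009, Corollary 2 and Appendix B) shows that such points are countable. He assumes a locally uniform Gaussian lower bound on testing errors, with a continuous information function. He verifies it through the Neyman–Pearson lemma or uniform local asymptotic normality.

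Vovk's work is the closest to ours. The countability phenomenon, and the idea of choosing the sample size from the distance between two parameters, are his. Comparing two parameters in Hellinger distance goes back to Le Cam (1973). The triangle and Cauchy–Schwarz step in (5) below appears, in a version for absolute error, in Derumigny and Schmidt-Hieber (2023, proof of Lemma 3.1).

Our contribution is to combine these so that no asymptotic statistics remains. Bernoulli's inequality replaces the Gaussian approximation, and the pointwise condition (1) replaces uniformity and continuity. We give up Vovk's sharper constants, which Theorems A and B do not need.

## 3. A Lower Bound from Two Nearby Objectives

Fix an arbitrary method. We first show that every pair of nearby objectives has a step at which the method does badly on one of them.

**Theorem 1.** *Let $h=|\theta-\eta|>0$ and $K>0$, and suppose $H^2(\theta,\eta)\le Kh^2$. Then at step $t=\lceil 1/(Kh^2)\rceil$,*
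$$\max\{\epsilon_t(\theta),\epsilon_t(\eta)\}\ge\frac1{32Kt}.$$

*Proof.* Let $P_\theta$ and $P_\eta$ be the joint densities of $X_1,\dots,X_{t-1}$ under the two parameters. By independence, Bernoulli's inequality and $(t-1)Kh^2\le1$,
$$\int\sqrt{P_\theta P_\eta}=\Big(1-\tfrac12H^2(\theta,\eta)\Big)^{t-1}\ge1-\tfrac12(t-1)Kh^2\ge\tfrac12 .\tag{4}$$
Multiply $h\le|w_t-\theta|+|w_t-\eta|$ by $\sqrt{P_\theta P_\eta}$, integrate, and apply Cauchy–Schwarz to each term:
$$\frac h2\le\int|w_t-\theta|\sqrt{P_\theta}\sqrt{P_\eta}+\int|w_t-\eta|\sqrt{P_\eta}\sqrt{P_\theta}\le\sqrt{2\epsilon_t(\theta)}+\sqrt{2\epsilon_t(\eta)} .\tag{5}$$
So the larger gap is at least $h^2/32$, and $h^2\ge1/(Kt)$. □

The bad parameter in Theorem 1 changes with the step. Counting removes this dependence.

**Theorem 2.** *There are at most countably many regular $\theta$ with $t\,\epsilon_t(\theta)\to0$.*

*Proof.* For positive integers $K$ and $T$, let $G_{K,T}$ be the set of $\theta$ that satisfy (1) and have $\epsilon_t(\theta)<1/(32Kt)$ for all $t\ge T$. Every $\theta$ in the statement lies in one of these countably many sets.

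If two distinct points of $G_{K,T}$ were within $1/\sqrt{KT}$ of each other, Theorem 1 would give a step $t\ge T$ at which one of them has gap at least $1/(32Kt)$. This contradicts the definition of $G_{K,T}$. So each $G_{K,T}\subseteq[0,1]$ is finite. □

Assertion (2) implies $t\,\epsilon_t(\theta)\to0$. Hence, once the regular points include an interval, (2) fails at all but countably many points of that interval. **This proves Theorems A and B, without (A1), (A2) or (A3).**

### 3.1 Discussion of the regularity condition

The proof is complete under the standard definition of Fisher information. This subsection only compares that definition with other readings of Yu and Zhang's hypotheses.

Some regularity must be read into Theorems A and B. For $Q_\theta$ uniform on $[\theta-1,\theta+1]$, the pointwise formula gives $C\equiv0$. The midrange of the samples is unbiased, so it satisfies (A1)–(A3), yet its gap is $\epsilon_{t+1}=1/((t+1)(t+2))$.

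There are two classical alternatives to differentiability in $L^2$, and both give (1).

**Pointwise derivatives.** Suppose $p_\theta(x)$ is differentiable in $\theta$, and $C\le M$ on an interval, as in Theorem A. For $\theta<\eta$ in that interval, Cauchy–Schwarz and Tonelli's theorem give the familiar bound
$$H^2(\theta,\eta)\le(\eta-\theta)\int_\theta^\eta\!\!\int(\partial_s\sqrt{p_s})^2\,d\mu\,ds\le\tfrac M4(\eta-\theta)^2 .$$
So every interior point of the interval is regular. Here we used that an everywhere differentiable function with an integrable derivative is the integral of that derivative (Rudin, 1987, Theorem 7.21). If $p_s(x)$ can vanish, apply this to $\sqrt{p_s+\delta}$ and let $\delta\downarrow0$.

If the densities are continuously differentiable in $\theta$, it suffices that $C$ be finite, as in Theorem B. Fatou's lemma makes the sets $\{C\le M\}$ closed, and by Baire's theorem one of them contains an interval.

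**Cramér–Rao for all estimators.** Suppose the densities are positive, and every statistic $U\in L^2(Q_\theta)$ has a mean that is finite on a fixed neighborhood of $\theta$ and differentiable at $\theta$. This is what the textbook domination condition provides in order to make the Cramér–Rao inequality valid for arbitrary estimators (Lehmann and Casella, 1998, Section 2.5). Put
$$\ell_\eta=\frac{p_\eta-p_\theta}{(\eta-\theta)\,p_\theta}.$$
Then $\mathbb E_\theta[\ell_\eta U]$ is a difference quotient of the mean of $U$, so it converges as $\eta\to\theta$ for every such $U$. By the uniform boundedness principle, $\mathbb E_\theta[\ell_\eta^2]$ stays bounded as $\eta\to\theta$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, we have $H^2(\theta,\eta)\le(\eta-\theta)^2\,\mathbb E_\theta[\ell_\eta^2]$. So $\theta$ is regular.

Finally, one could ask nothing of the family and simply postulate (3), with $C$ finite, for the one method at hand. This goes beyond Theorem 2 only for families with at most countably many regular points, which meet none of the conditions above on any interval. We claim no simplification in that case, and record Yu and Zhang's argument for completeness. If (2) holds everywhere, then (3) gives $b_t\to0$ and $b_t'\to-1$. On a short interval $[u,v]$ the second limit is uniform in Theorem A and dominated in Theorem B. Thus $b_t(v)-b_t(u)=\int_u^vb_t'\to u-v\neq0$, a contradiction.

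### 3.2 Why the exceptional set cannot be removed

Theorem 2 has a maximin consequence. Take any countable class of methods, such as those given by finite programs. Then all but countably many regular $\theta$ satisfy $\limsup_t t\,\epsilon_t(\theta)>0$ for every method in the class simultaneously. Vovk (2009) makes a corresponding statement for computable estimators.

No objective is hard for all methods, because a method may simply output its minimizer. In fact any countable set $\{\theta_1,\theta_2,\dots\}$ of distinct parameters can be exceptional, by Hodges's device (see Le Cam, 1953). Let $Q_\theta$ be Bernoulli. Let $w_{t+1}$ be the first of $\theta_1,\dots,\theta_t$ that lies within $t^{-1/4}$ of the sample mean $\bar X_t$, or $\bar X_t$ itself if there is none.

Fix $k$, and take $t\ge k$ so large that $2t^{-1/4}<|\theta_j-\theta_k|$ for all $j<k$. The method then outputs $\theta_k$ whenever $|\bar X_t-\theta_k|\le t^{-1/4}$. By Hoeffding's inequality this event fails under $\theta_k$ with probability at most $2e^{-2\sqrt t}$, so $\epsilon_{t+1}(\theta_k)\le e^{-2\sqrt t}$. The word "countably" in Theorem 2 therefore cannot be improved.

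## References

Alekh Agarwal, Peter L. Bartlett, Pradeep Ravikumar, and Martin J. Wainwright. Information-theoretic lower bounds on the oracle complexity of convex optimization. In *Neural Information Processing Systems*, 2009.

R. R. Bahadur. On Fisher's bound for asymptotic variances. *Ann. Math. Statist.*, 35:1545–1552, 1964.

Alexis Derumigny and Johannes Schmidt-Hieber. Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706, 2023.

Elisabeth Gassiat and Gilles Stoltz. The van Trees inequality in the spirit of Hájek and Le Cam. arXiv:2402.06431, 2024.

Richard D. Gill and Boris Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Lucien Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1:277–330, 1953.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

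E. L. Lehmann and George Casella. *Theory of Point Estimation*. Springer, second edition, 1998.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Walter Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

Vladimir Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 24(1):73–86, 2009.

Yaoliang Yu and Xinhua Zhang. $O(1/\epsilon)$ lower bounds for convex optimization with stochastic oracles. Undated note, University of Alberta.
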